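\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{shuffle}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Learning from one iterated integral per level:\\
a sparse signature approximation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear regression on signatures rests on the approximation theorem of Levin,
Lyons and Ni: on a compact set of signatures, the coordinate iterated integrals
span a dense subspace of the continuous functions. For a $d$-dimensional stream
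this theorem draws on all $d^n$ coordinates of level $n$.

We prove that one coordinate per level is enough, and that most levels can be
left out. The coordinates are explicit, they are chosen before the data and the
target function, and the model stays linear. The result holds for weakly
geometric rough paths of any roughness $p$, on compact sets which are bounded
in $p$-variation, and it needs no time component.

The number of features is optimal. For a non-decreasing function $a$, there is
a universal family with at most $a(N)$ coordinates in the first $N$ levels, for
every $N$, if and only if $\sum_N a(N)/N^2=\infty$. For streams with a time
component we obtain the same reduction on the whole path space, in weighted
norms and in $L^q$.
\end{abstract}

\section{Introduction}
\subsection{Motivation for a sparse feature set}
Levin, Lyons and Ni \cite{LLN} proposed to learn the effect of a data stream by
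linear regression on its signature. The proposal is justified by their
Signature Approximation Theorem (Theorem 3.1 of \cite{LLN}), which says that a
continuous function on a compact set of signatures is a uniform limit of linear
forms. The features of this regression are indexed by words in $d$ letters, and
there are more than $d^N$ of them up to level $N$. It is natural to ask how many
can be discarded, once and for all, without losing the theorem.

The original proof gives no indication. It applies the Stone--Weierstrass
theorem to the span of all the coordinates, which is an algebra under the
shuffle product. The span of a thin set of coordinates is in general not an
algebra. It is therefore not enough to know that the retained coordinates
separate points: they have to separate signed measures.

\subsection{One coordinate per level}
Our main result, Theorem \ref{Main}, produces a universal feature set with a
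single word of each length $\lambda$ in a prescribed set $\Lambda$. For
$p$-rough paths this is possible exactly when, for each integer $m\le p$, the
even multiples of $m$ in $\Lambda$ and the odd multiples of $m$ in $\Lambda$
both have a divergent sum of reciprocals. When this condition fails, no set of
words with lengths in $\Lambda$ is universal. In particular $O(N/\log N)$
coordinates in the first $N$ levels suffice, whatever the dimension, while
$O(N/(\log N)^{1+\varepsilon})$ do not (Corollary \ref{Count}).

The words have the form $yu^kw$, where $u$ is a Lyndon word of length at most
$p$. Up to lexicographically smaller words, they depend on $k$ like a sequence
of moments, and M\"untz's theorem recovers small values of $k$ from large ones.
This does not reach words without repetitions. We obtain those from a
uniqueness theorem for paths whose signatures agree on all words with a given
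prefix. The proof alternates between these two steps along the lexicographic
order.

The theorem is qualitative, as is the one it strengthens. We prove no rate, and
the sparse family may need a much higher level than the full signature to reach
a given accuracy.

\subsection{Literature review on approximation by signatures}
Approximation by iterated integrals goes back to Fliess \cite{Fliess}. Since
\cite{LLN}, compactness has been removed by normalising the signature
\cite{CO}, by using weights \cite{CST}, and by working in $L^q$ \cite{CP}.
There are extensions to infinite-dimensional paths \cite{CKM}, to non-geometric
rough paths \cite{CKP} and to derivatives \cite{ST}, and rates are studied in
\cite{HSSWZ}. These results use the full family of coordinates.

The closest work on discarding coordinates is that of Bourdon, Jourdain and
Andr\`es \cite{BJA}. They describe subfamilies with the same span as the
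truncated signature of a time-augmented path, and these are still exponentially
large. So is the family of Lyndon words, which generates all coordinates
polynomially \cite{Radford}. Schell \cite{Schell} recovers a reduced path of
bounded variation, in the limit, from two consecutive levels by a non-linear
procedure. We know of no published theorem on linear universality which uses
fewer than exponentially many coordinates. The commutative counterpart of our
question is the multivariate M\"untz problem, for which see \cite{Kroo}.

Two ideas in the proof are borrowed. Testing a reduced path against a one-form
localised on its running signature is due to Boedihardjo, Geng, Lyons and Yang
\cite{BGLY}. Comparing a path with its rotation by a root of unity, and using
the additive structure of the non-zero levels, is due to Boedihardjo and Geng
\cite{BG}, who proved Lemma \ref{Period} below for $p=1$.

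\subsection{The outline of the paper}
Section \ref{Prelim} collects the known results which we use. In Section
\ref{Sparse} we state and prove the main theorem and count the features.
Section \ref{Time} treats streams with a time component, where the
approximation is global. The facts about rough integrals are in Appendix
\ref{App}.

\section{Preliminaries}\label{Prelim}
\subsection{The signature of a rough path}
Throughout, $E=\mathbb{R}^d$ with $d\ge2$, $p\ge1$, and
$\mathbb{N}=\{1,2,\dots\}$. We identify a word $w=i_1\cdots i_n$ in the letters
$1,\dots,d$ with the linear form on $T((E))$ which reads off the coefficient of
$e_{i_1}\otimes\dots\otimes e_{i_n}$. Its value at $g$ is $w(g)$ and its length
is $|w|=n$. Juxtaposition of words denotes concatenation and $\shuffle$ denotes
the shuffle product; both are extended bilinearly.

A \emph{$p$-rough path} $\X$ will always be weakly geometric and defined on
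$[0,1]$, and $\|\X\|$ is its homogeneous $p$-variation norm \cite{FV,Lyons}.
For $p<2$ it is just a continuous path of finite $p$-variation. Its signatures
$\X_{s,t}\in T((E))$ satisfy Chen's identity
$\X_{s,\tau}\otimes\X_{\tau,t}=\X_{s,t}$, and
\begin{equation}\label{Basic}
v(\X_{s,t})\,w(\X_{s,t})=(v\shuffle w)(\X_{s,t}),\qquad
|w(\X_{s,t})|\le C_w\,\varpi(s,t)^{|w|/p},
\end{equation}
where $\varpi$ is continuous, superadditive and zero on the diagonal. The
levels up to $p$ determine the others. Let $\Sig_p$ be the set of all
signatures $\X_{0,1}$, with the topology of coordinatewise convergence, and let
$\one$ be the signature of the constant path. For $\omega\in\mathbb{C}$, the
dilation $\delta_\omega$ multiplies level $n$ by $\omega^n$.

We call $\X$ \emph{reduced} if $t\mapsto\X_{0,t}$ is injective or constant. The
same is then true of its \emph{tail} $\xi_t=\X_{t,1}$.

\begin{theorem}[Lemma 4.6, \cite{BGLY}]
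Every element of $\Sig_p$ is the signature of a reduced $p$-rough path.
\end{theorem}

\subsection{Linear forms and Lyndon words}
Words, finite or infinite, are ordered lexicographically, a proper prefix of a
word being smaller than the word. We write $v\prec w$ if $v<w$ and $v$ is not a
prefix of $w$. This relation is transitive, and it persists when letters are
appended to either word. Put
\[
B(y)=\{v: v\prec y\},\qquad\text{so that}\qquad B(yu)=B(y)\cup yB(u).
\]
A non-empty word is a \emph{Lyndon word} if it is smaller than each of its
proper non-empty suffixes. The following facts are in Chapter 5 of
\cite{Lothaire} and Theorem 6.1 of \cite{Reutenauer}.

\begin{theorem}\label{Lyndon}
\begin{enumerate}
\item Every word has a unique factorisation $w=l_1\cdots l_n$ into Lyndon words
$l_1\ge\dots\ge l_n$, called its Lyndon factors.
\item If $u<l$ are Lyndon words, then so is $ul$; in particular $ul\prec l$.
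\item The largest word occurring in $l_1\shuffle\dots\shuffle l_n$ is $w$.
\end{enumerate}
\end{theorem}

Iterating the second statement gives, for Lyndon words,
\begin{equation}\label{Order}
u<l\ \Longrightarrow\ u^\infty\prec l,\qquad
l_1,\dots,l_n\le u\ \Longrightarrow\ l_1\cdots l_nu^\infty\le u^\infty .
\end{equation}
Shuffle coefficients are non-negative, so the third statement has the following
consequence.

\begin{lemma}\label{Merge}
Every word occurring in $v_1\shuffle\dots\shuffle v_n$ is at most the word
obtained by listing all the Lyndon factors of $v_1,\dots,v_n$ in non-increasing
order.
\end{lemma}

\subsection{Classical approximation theorems}
Call a set $\Gamma\subset\mathbb{N}$ \emph{divergent} if
$\sum_{k\in\Gamma}1/k=\infty$. A divergent set splits into countably many
divergent sets: cut it into finite blocks with reciprocal sum at least $1$, and
give infinitely many blocks to each part.

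\begin{theorem}[M\"untz; Chapter 4, \cite{BE}]
The functions $1$ and $x^k$, $k\in\Gamma$, span a dense subspace of $C[0,b]$ if
and only if $\Gamma$ is divergent. In that case the constant is not needed to
approximate functions which vanish at $0$.
\end{theorem}

The \emph{fibres} of an algebra of functions are the maximal sets on which all
its elements are constant.

\begin{theorem}[Stone--Weierstrass; \cite{Nachbin}]\label{SW}
Let $K$ be a compact Hausdorff space.
\begin{enumerate}
\item A closed subalgebra of $C(K;\mathbb{C})$ which is stable under
conjugation contains every continuous function which is constant on its fibres
and vanishes at its common zeros.
\item Let $\mathcal{A}$ be a subalgebra of $C(K)=C(K;\mathbb{R})$ containing
the constants, and let $V$ be a subspace with $\mathcal{A}V\subset V$. If
$f\in C(K)$ agrees on each fibre of $\mathcal{A}$ with some element of $V$,
then $f$ is in the closure of $V$.
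\end{enumerate}
\end{theorem}

\section{A sparse signature framework}\label{Sparse}
\subsection{The approximation theorem}\label{Statement}
\begin{definition}
A set $K\subset\Sig_p$ is \emph{admissible} if it is compact and, for some $R$,
consists of signatures of $p$-rough paths with $\|\X\|\le R$. A set $W$ of
non-empty words is \emph{$p$-universal} if $W$ and the constant $1$ span a
dense subspace of $C(K)$ for every admissible $K$.
\end{definition}

If a set of paths is compact in $p$-variation, then its signatures form an
admissible set. This is the usual setting for the theorem of \cite{LLN}, where
the topology is left unspecified. Remark \ref{Bounded} shows that the bound $R$
cannot be dropped below.

\begin{theorem}[Sparse Signature Approximation]\label{Main}
Let $\Lambda\subset\mathbb{N}$. Suppose that for every integer $1\le m\le p$,
\begin{equation}\label{Condition}
\sum_{\substack{\lambda\in\Lambda\\ \lambda\equiv0\ (\mathrm{mod}\ 2m)}}
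\frac1\lambda\ =
\sum_{\substack{\lambda\in\Lambda\\ \lambda\equiv m\ (\mathrm{mod}\ 2m)}}
\frac1\lambda\ =\ \infty .
\end{equation}
Then there are words $w_\lambda$ with $|w_\lambda|=\lambda$, one for each
$\lambda\in\Lambda$, which form a $p$-universal set. That is, for every
admissible $K$, every $f\in C(K)$ and every $\varepsilon>0$ there are real
numbers $c_0$ and $c_\lambda$, finitely many of them non-zero, with
\[
\Big|f(g)-c_0-\sum_{\lambda\in\Lambda}c_\lambda\,w_\lambda(g)\Big|
\le\varepsilon\qquad\text{for all }g\in K .
\]
If \eqref{Condition} fails for some $m\le p$, then no set of words with lengths
in $\Lambda$ is $p$-universal.
\end{theorem}

\noindent\textbf{The choice of the words.} Let
\[
1=u_1<u_2<\dots<u_h=d
\]
be the Lyndon words of length at most $p$. We fix the integers
\[
M=2\cdot\lfloor p\rfloor!,\qquad r=\lfloor p\rfloor+1,\qquad \kappa=r+1 .
\]
A residue class $\rho$ modulo $M$ is \emph{heavy} if $\Lambda\cap\rho$ is
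divergent. Since $2m$ divides $M$, condition \eqref{Condition} says that some
heavy class is congruent to $0$, and some heavy class to $m$, modulo $2m$.

Consider the countably many quadruples $q=(\rho,y,u,w)$ in which $\rho$ is
heavy, $y$ is any word, $u$ is one of the $u_j$, $w$ is a non-empty word, and
$|y|+|w|\equiv\rho$ modulo $|u|$. Choose pairwise disjoint divergent sets
$\Lambda_q\subset\Lambda\cap\rho$ of integers larger than $|y|+|w|$, and put
\begin{equation}\label{Words}
w_\lambda=y\,u^k\,w,\qquad k=\frac{\lambda-|y|-|w|}{|u|},\qquad
\lambda\in\Lambda_q .
\end{equation}
These exponents $k$ form a divergent set $\Gamma_q$. For the remaining
$\lambda\in\Lambda$, let $w_\lambda$ be any word of length $\lambda$.

\begin{example}
The numbers $m\ell$, with $\ell$ prime and $m\le2p$, satisfy
\eqref{Condition}, and there are $O(N/\log N)$ of them up to $N$. For $d=2$ and
$p<2$ the words \eqref{Words} have the form $y1^kw$ or $y2^kw$. For $2\le p<3$,
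which covers Brownian paths, words $y(12)^kw$ are added.
\end{example}

The next three subsections prepare the proof. The labels (R1)--(R4) refer to
Lemma \ref{Rough}.

\subsection{Repeating a word}
\begin{lemma}\label{Pump}
Let $K$ be admissible and let $y,u,w$ be words, with $w$ non-empty. Let
$\Gamma$ be a divergent set of integers with the parity of $\kappa$. Then
$(y\shuffle u^{\shuffle\kappa})w$ lies in the closed span in $C(K)$ of the
forms $(y\shuffle u^{\shuffle k})w$, $k\in\Gamma$.
\end{lemma}
\begin{proof}
For a polynomial $\varphi(x)=\sum c_kx^k$, put
$\Theta\varphi=\sum c_k(y\shuffle u^{\shuffle k})w$. Write $w=iw'$, where $i$
is a letter. By (R3), for $g=\X_{0,1}$,
\[
(\Theta\varphi)(g)=\int_0^1y(\X_{0,t})\,\varphi\big(u(\X_{0,t})\big)\,
w'(\xi_t)\,dX^i_t .
\]
Here $\X_{0,t}=g\otimes\xi_t^{-1}$, so $y(\X_{0,t})$ and $u(\X_{0,t})$ are
polynomials in $\xi_t$ whose degrees and coefficients are bounded for $g\in K$.
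By (R1) there are $C$ and $b$, independent of $\varphi$, with
\[
\sup_K|\Theta\varphi|\le C\,\|\varphi\|_{C^r[-b,b]} .
\]
By M\"untz's theorem, $x=x^{\kappa-r}$ is a uniform limit on $[0,b]$ of
combinations of the powers $x^{k-r}$ with $k\in\Gamma$ and $k>r$. All these
powers are odd, so the convergence holds on $[-b,b]$. Integrating $r$ times
from $0$, we find that $x^\kappa$ is a limit in $C^r[-b,b]$ of combinations of
$x^k$, $k\in\Gamma$. Now apply $\Theta$.
\end{proof}

\subsection{Signatures which agree after a prefix}
To keep track of lengths modulo $M$ we shall dilate signatures by roots of
unity. Their coordinates then lie on finitely many lines through $0$ in
$\mathbb{C}$, where polynomial approximation is elementary. Call
$\theta:\mathbb{C}\to\mathbb{C}$ a \emph{test function} if it is smooth in the
real sense and constant near $0$.

\begin{lemma}\label{Star}
Let $n$ be even, let $b>0$ and let $\theta$ be a test function. There are
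complex polynomials $P_k$ such that, for every $\omega$ with $\omega^n=1$, the
functions $x\mapsto P_k(\omega x)$ converge to $x\mapsto\theta(\omega x)$ in
$C^r[-b,b]$.
\end{lemma}
\begin{proof}
For $0\le j<n$ put
$\theta_j(z)=n^{-1}\sum_{\omega^n=1}\omega^{-j}\theta(\omega z)$. Then
$\theta=\sum\theta_j$ and $\theta_j(\omega z)=\omega^j\theta_j(z)$. Near $0$
the function $\theta_0$ is constant and the others vanish. Hence
$f_j(s)=s^{-j/n}\theta_j(s^{1/n})$ is smooth on $[0,\infty)$, and
$\theta(z)=\sum_jz^jf_j(z^n)$ whenever $z^n\ge0$. Approximate each $f_j$ by
polynomials in $C^r[0,b^n]$.
\end{proof}

\begin{lemma}\label{Prefix}
Let $\X,\X'$ be reduced $p$-rough paths with signatures $g,g'$, and let
$\omega$ be a root of unity. Put $\xi_t=\X_{t,1}$ and
$\eta_t=\delta_\omega\X'_{t,1}$. Let $y$ be a word such that
\[
(yw)(g)=(yw)(\delta_\omega g')\qquad\text{for all non-empty words }w .
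\]
Then $y(\X_{0,t})=0$ for every $t$ with $\xi_t\notin\eta([0,1])$. In
particular, taking $y$ empty, if $g=\delta_\omega g'$ then
$\xi([0,1])\subset\eta([0,1])$.
\end{lemma}
\begin{proof}
Fix $N\ge\max(1,|y|)$. We regard $\xi$ and $\eta$, truncated at level $N$, as
paths in the complex affine space with coordinates $w(a)$, $1\le|w|\le N$. Let
$\mathcal{F}$ be the unital algebra of functions on this space generated by the
coordinates and by the functions $\theta(w(a))$, where $\theta$ is a test
function. We claim that for $F\in\mathcal{F}$ and every letter $i$,
\begin{equation}\label{Equal}
\int_0^1y(\X_{0,t})F(\xi_t)\,dX^i_t
=\omega^{|y|+1}\int_0^1y(\X'_{0,t})F(\eta_t)\,d{X'}^i_t .
\end{equation}
For a monomial $F$ this is the hypothesis, by (R3). For general $F$, Lemma
\ref{Star} gives polynomials $P_k$ with $P_k\to F$ and
$P_k\circ\delta_\omega\to F\circ\delta_\omega$ in $C^r$ on any given real ball.
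So \eqref{Equal} follows from (R1).

The algebra $\mathcal{F}$ contains cut-off functions. Indeed, every point of
$\mathbb{C}$ has test functions which equal $1$ near it and have arbitrarily
small support. Taking products over the coordinates gives such a function
$\chi_a\in\mathcal{F}$ for each point $a$. A finite expression
$1-\prod(1-\chi_a)$ then equals $1$ near a given compact set and has compact
support in a given neighbourhood of it.

Suppose now that $\xi_{t_0}\notin\eta([0,1])$ and $c=y(\X_{0,t_0})\ne0$. Then
$\xi$ is not constant, so it is injective. Disjoint compact sets remain
disjoint after truncation at a sufficiently high level. Put
$Y(a)=y(g\otimes a^{-1})$, a polynomial with $Y(\xi_t)=y(\X_{0,t})$. For large
$N$ there is an open set $U\ni\xi_{t_0}$ which misses $\eta([0,1])$ and on
which $|1-Y/c|\le1/2$. Choose $s_0<s_1$ with $\xi([s_0,s_1])\subset U$.
Increasing $N$, and replacing $U$ by its preimage, we may assume that the
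truncations of $\xi([0,s_0])$ and $\xi([s_1,1])$ are disjoint.

Take $\chi\in\mathcal{F}$ with compact support in $U$ and equal to $1$ near
$\xi([s_0,s_1])$. Take $G\in\mathcal{F}$ equal to $1$ near $\xi([0,s_0])$ and
to $0$ near $\xi([s_1,1])$. The derivative of a test function in the real
direction is a test function, so the function $D_iG$ of (R4) agrees at real
points with some $G_i\in\mathcal{F}$. Apply \eqref{Equal} to
\[
F=c^{-1}\chi\,G_i\sum_{0\le j<k}(1-Y/c)^j .
\]
The right-hand side is zero by (R2). On the left,
$YF=\chi G_i\big(1-(1-Y/c)^k\big)$, which tends to $\chi G_i$ in $C^r$ as
$k\to\infty$. Hence $\int(\chi G_i)(\xi_t)\,dX^i_t=0$. The function
$(1-\chi)D_iG$ vanishes near $\xi([0,1])$ in the real space, so (R2) and (R4)
give
\[
0=\sum_i\int_0^1D_iG(\xi_t)\,dX^i_t=G(\xi_0)-G(\xi_1)=1,
\]
a contradiction.
\end{proof}

The roles of the two paths in Lemma \ref{Prefix} can be exchanged, on replacing
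$\omega$ by $\omega^{-1}$.

\begin{lemma}\label{Period}
Let $g\in\Sig_p\setminus\{\one\}$, and let $m$ be the greatest common divisor
of the positive levels at which $g$ is non-zero. Then $m\le p$, and $g$ is
non-zero at every sufficiently large level divisible by $m$.
\end{lemma}
\begin{proof}
By the shuffle identity the non-zero levels are closed under addition, which
gives the second assertion. Let $\X$ be reduced with signature $g$, and let
$\omega=e^{2\pi\mathrm{i}/m}$. Since $g=\delta_\omega g$, Lemma \ref{Prefix}
shows that $\delta_\omega$ maps the arc $\xi([0,1])$ onto itself. It induces a
homeomorphism of $[0,1]$ which fixes the end points and has finite order, and
which is therefore the identity. So $\delta_\omega$ fixes every
$\X_{s,t}=\xi_s\otimes\xi_t^{-1}$, and the levels $1,\dots,m-1$ of $\X$ vanish.
If $m>p$, this forces $g=\one$.
\end{proof}

\subsection{The algebra attached to a short Lyndon word}
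For $1\le j\le h$, let $H_j$ be the set of words of length greater than
$\kappa|u_j|$ whose prefix of length $\kappa|u_j|$ is at most $u_j^\kappa$. It
is stable under appending letters, and under passing to a smaller word of the
same length. The set $H_h$ consists of all words of length greater than
$\kappa$.

\begin{lemma}\label{Algebra}
\begin{enumerate}
\item If $j<h$, every word of $H_j$ is smaller than $u_{j+1}$.
\item If $l\le u_j$ is a Lyndon word, then $l^{\shuffle k}$ is in the span of
$H_j$ for large $k$.
\item The span of $H_j$ is closed under the shuffle product.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u=u_j$. Since $\kappa|u|\ge|u_{j+1}|$, \eqref{Order} gives
$u^\kappa\prec u_{j+1}$, which proves 1. It also gives $l^k\in H_j$ for large
$k$, and 2 follows from Lemma \ref{Merge}.

For 3, take $v,v'\in H_j$ and let $z$ list their Lyndon factors in
non-increasing order. By Lemma \ref{Merge} it is enough to show that
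$z\in H_j$. Let $l$ be the first factor of $z$; it is a prefix of $v$ or of
$v'$. If $l\le u$, then $zu^\infty\le u^\infty$ by \eqref{Order}, so
$z\in H_j$. If $l>u$, then $u^\infty\prec l$. As $l$ is a prefix of a word of
$H_j$, the first difference between $u^\infty$ and $l$ comes after position
$\kappa|u|$. So $z$ begins with $u^\kappa$, and again $z\in H_j$.
\end{proof}

The next lemma uses the finiteness of the $p$-variation to cross the gap
between $u_j$ and $u_{j+1}$.

\begin{lemma}\label{Gap}
Let $j<h$, let $g,g'\in\Sig_p$ and let $\omega$ be a root of unity. If $g$ and
$\delta_\omega g'$ agree on $H_j$, then they agree on every word $v<u_{j+1}$.
\end{lemma}
\begin{proof}
Take reduced paths and use the notation of Lemma \ref{Prefix}. Both $\xi$ and
$\eta$ end at $\one$. Let $\tau$ be the first time at which $\xi$ meets
$\eta([0,1])$, and let $\tau'$ be the first time at which $\eta$ meets
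$\xi([0,1])$. Then $\xi_\tau\in\eta([\tau',1])$, and $\eta_{\tau'}=\xi_\sigma$
for some $\sigma\ge\tau$. The last assertion of Lemma \ref{Prefix}, applied to
$\X'$ on $[\tau',1]$ and $\X$ on $[\sigma,1]$, gives
$\eta([\tau',1])\subset\xi([\sigma,1])$. Thus $\xi_\tau\in\xi([\sigma,1])$.
Since $\xi$ is injective or constant, we conclude that
$\xi_\tau=\xi_\sigma=\eta_{\tau'}$, and so
\begin{equation}\label{Split}
g=\X_{0,\tau}\otimes\xi_\tau,\qquad
\delta_\omega g'=(\delta_\omega\X'_{0,\tau'})\otimes\xi_\tau .
\end{equation}

Each $y\in H_j$ satisfies the hypothesis of Lemma \ref{Prefix}. Hence
$y(\X_{0,t})=0$ for $t<\tau$, and also for $t=\tau$, by continuity or because
$\X_{0,0}=\one$. By part 2 of Lemma \ref{Algebra} and the shuffle identity,
$l(\X_{0,t})=0$ on $[0,\tau]$ for every Lyndon word $l\le u_j$.

We show that $v(\X_{0,t})=0$ on $[0,\tau]$ for every non-empty word
$v<u_{j+1}$. We use induction on the length and, within each length, on the
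order. Suppose first that $|v|\le p$. The first Lyndon factor of $v$ has length
at most $p$ and is smaller than $u_{j+1}$, so it is at most $u_j$. The shuffle
product of the factors of $v$ therefore vanishes at $\X_{0,t}$. By Theorem
\ref{Lyndon} this product is a positive multiple of $v$ plus smaller words of
the same length, so $v(\X_{0,t})=0$. Suppose next that $|v|>p$. The proper
non-empty prefixes of $v$ vanish along the path by induction. By Chen's
identity and \eqref{Basic},
\[
|v(\X_{0,t})-v(\X_{0,s})|=|v(\X_{s,t})|\le C_v\,\varpi(s,t)^{|v|/p},
\qquad s\le t\le\tau .
\]
The exponent exceeds $1$, so $v(\X_{0,t})$ is constant, and hence zero.

The same holds for $\X'$ on $[0,\tau']$. If $v<u_{j+1}$, then all non-empty
prefixes of $v$ vanish at $\X_{0,\tau}$ and at $\X'_{0,\tau'}$. By
\eqref{Split}, $v(g)=v(\xi_\tau)=v(\delta_\omega g')$.
\end{proof}

\begin{lemma}\label{Closure}
Let $K$ be admissible and let $j<h$. Every non-empty word $v<u_{j+1}$ lies in
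the closed span in $C(K)$ of the words of $H_j$ whose length is congruent to
$|v|$ modulo $M$.
\end{lemma}
\begin{proof}
Let $\tilde K=\bigcup_{\omega^M=1}\delta_\omega(K\cup\{\one\})$, and let
$\mathcal{A}$ be the closed complex span of $H_j$ in $C(\tilde K;\mathbb{C})$.
The shuffle identity holds on $\tilde K$, so $\mathcal{A}$ is an algebra by
Lemma \ref{Algebra}. Each word maps $\tilde K$ into a bounded part of
$\{z:z^M\ge0\}$. There $\bar z$ is a uniform limit of test functions, hence of
polynomials by Lemma \ref{Star}, and we may remove their constant terms. So
$\mathcal{A}$ is stable under conjugation.

By Lemma \ref{Gap} and homogeneity, $v$ is constant on the fibres of
$\mathcal{A}$. The common zeros of $\mathcal{A}$ form the fibre of $\one$, and
$v(\one)=0$. By Theorem \ref{SW}, $v\in\mathcal{A}$. The operator
\[
P\longmapsto\frac1M\sum_{\omega^M=1}\omega^{-|v|}\,P\circ\delta_\omega
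\]
is a contraction of $C(\tilde K;\mathbb{C})$. It fixes the words of length
congruent to $|v|$ and annihilates the others. Apply it to a sequence
approximating $v$, restrict to $K$, and take real parts.
\end{proof}

\subsection{The proof of the approximation theorem}
\begin{lemma}\label{Class}
Let $K$ be admissible and let $\rho$ be a heavy class. The closed span in
$C(K)$ of the words \eqref{Words} contains every word whose length exceeds
$\kappa$ and lies in $\rho$.
\end{lemma}
\begin{proof}
Let $\cC$ be the space of linear forms whose homogeneous components of degree
in $\rho$ all belong to this closed span. No condition is imposed on the other
components. Call a word $y$ \emph{$j$-ready} if all its Lyndon factors are at
least $u_j$ and $B(y)\subset\cC$. We prove the statements
\begin{align*}
(P_j)&\qquad B(yu_j)\subset\cC\quad\text{for every $j$-ready }y,\\
(Q_j)&\qquad yH_j\subset\cC\quad\text{for every $j$-ready }y .
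\end{align*}
The empty word is $h$-ready, so $(Q_h)$ gives the lemma. Statement $(P_1)$
holds because $B(u_1)$ is empty.

\emph{$(P_j)$ implies $(Q_j)$.} Let $y$ be $j$-ready and write $u=u_j$. By
$(P_j)$, the word $yu$ is $j$-ready, and inductively $B(yu^k)\subset\cC$ for
all $k$. By Lemma \ref{Merge}, the largest word in
$y\shuffle u^{\shuffle k}$ is $yu^k$; let $c_k>0$ be its coefficient. Then for
every word $w$,
\begin{equation}\label{Triangle1}
(y\shuffle u^{\shuffle k})w-c_k\,yu^kw\ \in\
\operatorname{span}B(yu^k)\ \subset\ \cC .
\end{equation}
A word of $yH_j$ either lies in $B(yu^\kappa)$ or equals $yu^\kappa w$ with $w$
non-empty. It remains to treat the second kind, when its length lies in $\rho$.
Then $q=(\rho,y,u,w)$ is one of our quadruples. For $k\in\Gamma_q$ we have
$k|u|\equiv\kappa|u|$ modulo $M$. As $M/|u|$ is even, $k$ has the parity of
$\kappa$. The word $yu^kw$ is one of the words \eqref{Words}, so
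$(y\shuffle u^{\shuffle k})w\in\cC$ by \eqref{Triangle1}. Lemma \ref{Pump}
gives $(y\shuffle u^{\shuffle\kappa})w\in\cC$, and \eqref{Triangle1} gives
$yu^\kappa w\in\cC$.

\emph{$(Q_j)$ implies $(P_{j+1})$, for $j<h$.} Let $y$ be $(j+1)$-ready. It is
also $j$-ready, so $yH_j\subset\cC$. If $v<u_{j+1}$, then every Lyndon factor
of $v$ is smaller than every Lyndon factor of $y$. By Lemma \ref{Merge} the
largest word in $y\shuffle v$ is $yv$, so for some $c>0$,
\begin{equation}\label{Triangle2}
y\shuffle v-c\,yv\ \in\ \operatorname{span}
\big(B(y)\cup\{yv':\ v'<v,\ |v'|=|v|\}\big).
\end{equation}
By part 1 of Lemma \ref{Algebra} this applies to $v\in H_j$, and it shows that
$y\shuffle v\in\cC$ for all such $v$.

Now let $v\in B(u_{j+1})$ with $|y|+|v|\in\rho$. Approximate $v$ as in Lemma
\ref{Closure} and multiply by the function $y$. The products are combinations
of forms $y\shuffle v''$, with $v''\in H_j$, whose degree lies in $\rho$. Hence
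$y\shuffle v\in\cC$. The set $B(u_{j+1})$ is stable under passing to a smaller
word of the same length. So \eqref{Triangle2} and induction on $v$, among the
words of its length, give $yv\in\cC$. Thus
$B(yu_{j+1})=B(y)\cup yB(u_{j+1})\subset\cC$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Assume \eqref{Condition}, and let $K$ be admissible. Let $V\subset C(K)$ be
spanned by the words whose length exceeds $\kappa$ and lies in a heavy class.
Let $f\in C(K)$. After subtracting a constant, we may assume that $f(\one)=0$
if $\one\in K$. By Lemma \ref{Class} it is enough to show that $f$ is in the
closure of $V$.

The words of length divisible by $M$, including the empty word, span an algebra
$\mathcal{A}$ with $\mathcal{A}V\subset V$. We apply part 2 of Theorem
\ref{SW}. Let $g,g'$ lie in one fibre of $\mathcal{A}$. For every word $v$ we
have $v^{\shuffle M}\in\mathcal{A}$, so $v(g')=\pm v(g)$. In particular the
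fibre of $\one$ is a single point, at which $f$ agrees with $0\in V$.

Let $g\ne\one$, and take $m\le p$ as in Lemma \ref{Period}. If the words $v$
and $v'$ are non-zero at $g$ and $|v|\equiv|v'|$ modulo $M$, then
$v'\shuffle v^{\shuffle(M-1)}\in\mathcal{A}$, so $v$ and $v'$ carry the same
sign. The sign is thus a function of the level modulo $M$, defined on the
cyclic subgroup generated by $m$. It is multiplicative by the shuffle identity.
Hence either $g'=g$, or $g'$ is obtained from $g$ by multiplying level $km$ by
$(-1)^k$ for each $k$. The fibre therefore has at most two points.

By \eqref{Condition} and Lemma \ref{Period}, $V$ contains a word whose length
is an even multiple of $m$, and a word whose length is an odd multiple of $m$,
both non-zero at $g$. If the fibre has two points, the first word takes equal
values on them and the second takes opposite values. In either case every
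function on the fibre is the restriction of an element of $V$. This proves the
first assertion.

Conversely, let $m\le p$ and let $Z\ne0$ be a homogeneous Lie polynomial of
degree $m$. For $|x|\le1$, the formula $\X_{s,t}=\exp((t-s)xZ)$ defines a
$p$-rough path. The signatures $\exp(xZ)$ form an admissible set homeomorphic
to $[-1,1]$. On it, a word of length $\lambda$ is a multiple of $x^{\lambda/m}$
if $m$ divides $\lambda$, and is zero otherwise. If these functions and $1$
span a dense subspace, then M\"untz's theorem, applied to even and to odd
parts, gives \eqref{Condition}.
\end{proof}

\subsection{The number of features}
\begin{corollary}\label{Count}
Let $a:\mathbb{N}\to\{0,1,2,\dots\}$ be non-decreasing. There is a
$p$-universal set with at most $a(N)$ words of length at most $N$, for every
$N$, if and only if
\[
\sum_{N\ge1}\frac{a(N)}{N^2}=\infty .
\]
\end{corollary}
\begin{proof}
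The set $\Lambda$ of lengths in a $p$-universal set is divergent, and
\[
\sum_{\lambda\in\Lambda}\frac1\lambda
=\sum_{N\ge1}\frac{\#(\Lambda\cap[1,N])}{N(N+1)}\le\sum_{N\ge1}\frac{a(N)}{N^2}.
\]
Conversely, suppose that the series diverges. By monotonicity
$\sum_j2^{-j}a(2^j)=\infty$, so the differences $b_j=a(2^j)-a(2^{j-1})$,
$j\ge1$, satisfy $\sum2^{-j}b_j=\infty$. The same is then true of
$b_j'=\min(b_j,\lfloor2^j/M\rfloor)$. Distribute the indices $j$ among the
residue classes modulo $M$ so that $\sum2^{-j}b_j'$ diverges over the indices
of each class. For each $j$, put into $\Lambda$ exactly $b'_j$ integers of
$[2^j,2^{j+1})$ from the class assigned to $j$. Then every class is heavy and
$\#(\Lambda\cap[1,N])\le a(N)$. Apply Theorem \ref{Main}.
\end{proof}

Fawcett \cite{Fawcett} showed that the expected signature determines a
compactly supported law. On admissible sets, Theorem \ref{Main} shows at once
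that one number per level will do.

\begin{corollary}
Assume \eqref{Condition}. A probability measure on an admissible set is
determined, among such measures, by the expectations of the $w_\lambda$,
$\lambda\in\Lambda$.
\end{corollary}

In the next two remarks $[g]$ is the unit mass at $g$, and $*$ is convolution
with respect to $\otimes$.

\begin{remark}
The division of a universal set into infinitely many divergent families is
unavoidable. Let $i_1,\dots,i_n$ be letters with $i_j\ne i_{j+1}$. In any
$p$-universal set $W$, the lengths of the words of the form
$i_1^{k_1}\cdots i_n^{k_n}$, with all $k_j\ge1$, form a divergent set.

Otherwise M\"untz's theorem gives a signed measure $\sigma\ne0$ on $[0,1]$
which annihilates $x^\lambda$ for these lengths and for $0\le\lambda<n$.
Consider
\[
\mu=\int\big([\exp(xe_{i_1})]-[\one]\big)*\dots*
\big([\exp(xe_{i_n})]-[\one]\big)\,d\sigma(x),
\]
which has admissible support. It gives the value
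$\int x^{k_1+\dots+k_n}d\sigma/\prod k_j!$ to a word of the above form, and
zero to every other word. So $\mu$ is non-zero and annihilates $1$ and $W$.
\end{remark}

\begin{remark}\label{Bounded}
If $W$ has at most one word $w_n$ of each length $n$, then density fails on
some compact subset of $\Sig_1$. Thus the bound on the $p$-variation in Theorem
\ref{Main} is needed.

To see this, for a homogeneous Lie polynomial $Z$ of degree $k$, let
$\gamma(Z)\in\Sig_1$ agree with $\one+Z$ up to level $k$ (Chow's theorem,
\cite{FV}). Put $\mu_3=[\gamma(Z)]-[\one]$, where $Z\ne0$ has degree $3$ and is
annihilated by $w_3$, if that word exists. For $n\ge4$, put $\mu_n=0$ if $w_n$
is absent or is a power of a letter. Otherwise write $w_n=vi$, with $i$ a
letter. The only words which vanish on all Lie polynomials are powers of a
letter and palindromes of even length \cite{DT}. So $w_n$ or $v$ is non-zero on
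some homogeneous Lie polynomial $Z$. Accordingly, put
\[
\mu_n=2^{-n}\big([\gamma(cZ)]-[\one]\big)\quad\text{or}\quad
\mu_n=2^{-n}\big([\gamma(cZ)]-[\one]\big)*\big([\exp(e_i/n)]-[\one]\big).
\]
Each $\mu_n$ annihilates the words shorter than $n$ and all powers of letters.
We can choose $c$ so that $\mu_3+\dots+\mu_n$ annihilates $w_n$. Then
$\sum\mu_n$ is a non-zero finite measure which annihilates $1$ and $W$, and it
is carried by $\one$ and a sequence converging to $\one$.
\end{remark}

\section{Streams with a time component}\label{Time}
\subsection{The time-extended signature}
When time is one of the channels, it is the only word which has to be repeated,
and compactness can be dispensed with. Fix $\alpha\in(0,1]$. Take a weakly
geometric $\alpha$-H\"older rough path on $[0,1]$ in the letters $2,\dots,d$,
and adjoin time as the letter $1$, with the mixed integrals taken in the sense
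of Young. Write $\X$ for the extended path, and $\|\X\|_\alpha$ for the
homogeneous H\"older norm of the original one. The identity
\begin{equation}\label{Insert}
(y1w)(\X_{s,t})=\int_s^ty(\X_{s,\tau})\,w(\X_{\tau,t})\,d\tau
\end{equation}
holds for smooth paths, and so in general by approximation. Let $n(v)$ be the
number of letters of $v$ other than $1$. Then
\begin{equation}\label{Growth}
|v(\X_{s,t})|\le C_v\,\|\X\|_\alpha^{n(v)}\,(t-s)^{\alpha|v|},
\end{equation}
with the convention $0^0=1$. For words without the letter $1$ this is the
extension theorem of \cite{Lyons}, and the general case follows from
\eqref{Insert} by induction.

\subsection{Global approximation}
\begin{theorem}\label{Global}
A set $\Lambda\subset\mathbb{N}$ is divergent if and only if there are words
$w_\lambda$ with $|w_\lambda|=\lambda$, one for each $\lambda\in\Lambda$, with
the following property. For every non-empty word $v$ and every $\varepsilon>0$,
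some finite linear combination $L$ of the $w_\lambda$ satisfies
\begin{equation}\label{GlobalBound}
|v(\X_{0,t})-L(\X_{0,t})|\le\varepsilon\,\|\X\|_\alpha^{n(v)}
\end{equation}
for all time-extended paths $\X$ and all $t\in[0,1]$.
\end{theorem}
\begin{proof}
Let $\Lambda$ be divergent. Choose disjoint divergent subsets $\Lambda_{y,w}$,
indexed by pairs of words and consisting of integers larger than $|y|+|w|+2$.
For $\lambda\in\Lambda_{y,w}$ let $w_\lambda$ be the word $y1^{k+2}w$ of length
$\lambda$, and choose the remaining $w_\lambda$ arbitrarily. By
\eqref{Insert}, for a polynomial $\varphi(x)=\sum c_kx^k$,
\[
\sum_kc_k\,k!\,(y1^{k+2}w)(\X_{0,t})
=\iint_{0<s<\tau<t}y(\X_{0,s})\,\varphi(\tau-s)\,w(\X_{\tau,t})\,ds\,d\tau .
\]
By \eqref{Growth} the modulus of this is at most
$C_yC_w\|\X\|_\alpha^{n(yw)}\|\varphi\|_{L^1[0,1]}$. By M\"untz's theorem, the
constant $1$ is a limit in $L^1[0,1]$ of combinations of the selected powers
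$x^k$. So \eqref{GlobalBound} can be achieved for every word $v=y11w$.

Now let $v$ be any non-empty word. We have
$t^kv(\X_{0,t})=k!\,(v\shuffle1^k)(\X_{0,t})$. If $k\ge|v|+2$, every word $v'$
in $v\shuffle1^k$ contains $11$ and has $n(v')=n(v)$. Hence
$\varphi(t)v(\X_{0,t})$ can be approximated as in \eqref{GlobalBound} whenever
the polynomial $\varphi$ is divisible by $t^{|v|+2}$. Such polynomials
approximate uniformly every continuous function vanishing near $0$, so we can
make $\sup_tt^\alpha|1-\varphi(t)|$ as small as we wish. By \eqref{Growth},
this gives \eqref{GlobalBound} for $v$.

Conversely, on the path whose spatial part is constant, each $w_\lambda$ is a
multiple of $t^\lambda$. Then \eqref{GlobalBound}, for $v=1^k$, shows that
these powers approximate every $t^k$ with $k\ge1$. So $\Lambda$ is divergent.
\end{proof}

\begin{corollary}
The words of Theorem \ref{Global}, together with the constants, have the same
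closed span as the whole signature in each of the following norms:
\begin{enumerate}
\item $\sup_{\X,t}|f(\X,t)|/\psi(\X)$, for any weight $\psi>0$ such that
$(1+\|\X\|_\alpha)^n/\psi(\X)$ is bounded for each $n$;
\item the norm of $L^q$, $1\le q<\infty$, for any joint law of $(\X,t)$ under
which $\|\X\|_\alpha$ has moments of all orders.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $\|\X\|_\alpha^{n(v)}$ in \eqref{GlobalBound} has finite norm in
both cases.
\end{proof}

In particular, for these paths the global approximation theorems of
\cite{CST,CP}, including the $L^q$ theorem for time-extended Brownian motion,
remain true with one coordinate at each prime level and no others.

\appendix
\section{Rough integrals}\label{App}
Let $T^N_1$ be the affine space of tensors truncated at level $N$ with scalar
part $1$. Its coordinates are $w(a)$, $1\le|w|\le N$, and $\partial_w$ denotes
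the corresponding partial derivative. Inversion is a polynomial map of $T_1^N$.
Thus for a $p$-rough path $\X$ with signature $g$ and tail $\xi$, each
coordinate of $\X_{0,t}=g\otimes\xi_t^{-1}$ is a polynomial in $\xi_t$, and it
is understood in this way inside an integral. Recall that
$r=\lfloor p\rfloor+1$.

\begin{lemma}\label{Rough}
For smooth $F:T_1^N\to\mathbb{C}$, the rough integral
$\int_0^1F(\xi_t)\,dX^i_t$ is linear in $F$ and has the following properties.
\begin{enumerate}
\item[(R1)] For all $N$ and $R$ there are a closed ball $D\subset T^N_1$ and a
constant $C$ such that its modulus is at most $C\|F\|_{C^r(D)}$ whenever
$\|\X\|\le R$.
\item[(R2)] It is zero if $F$ vanishes near the truncation of $\xi([0,1])$.
\item[(R3)] For words $y_1,\dots,y_m$ and $w_1,\dots,w_n$,
\[
\int_0^1\prod_jy_j(\X_{0,t})\prod_kw_k(\xi_t)\,dX^i_t
=\big((y_1\shuffle\dots\shuffle y_m)\,i\,(w_1\shuffle\dots\shuffle w_n)\big)(g).
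\]
\item[(R4)] For smooth $G$, put $D_iG(a)=\sum_{|w|<N}w(a)\,\partial_{iw}G(a)$.
Then
\[
\sum_i\int_0^1D_iG(\xi_t)\,dX^i_t=G(\xi_0)-G(\xi_1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use two standard results (\cite{Lyons}; Chapters 8--10 of \cite{FV}). First,
$\X$ is a uniform limit, at every level, of lifts of Lipschitz paths with
bounded $p$-variation norms. Second, consider a differential equation whose
vector fields are bounded together with their derivatives up to order $r>p$.
Along such a sequence its solutions converge to the solution driven by $\X$,
and the increments of that solution are bounded in terms of $\|\X\|$ and the
bounds on the vector fields.

The integral is the value $z_1$ of the solution of
\[
da_t=a_t\otimes dX_t,\qquad dz_t=F(a_t^{-1}\otimes g)\,dX^i_t,\qquad
(a_0,z_0)=(\one,0).
\]
Here $a_t$ is the truncation of $\X_{0,t}$. It stays in a bounded set depending
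only on $N$ and $R$, so we may cut the vector fields off outside a larger set.
This bounds $|z_1|$ when $\|F\|_{C^r(D)}\le1$ for a suitable ball $D$, and (R1)
follows by linearity.

The same bound lets us replace $g$ by the signatures of the approximating paths
without changing the limit. So the integral is the limit of the corresponding
Stieltjes integrals for Lipschitz paths. For those, (R2) is clear, (R3) follows
from the shuffle identity and Fubini's theorem, and (R4) is the chain rule for
$d\,(iw)(\xi_t)=-w(\xi_t)\,dX^i_t$. All three pass to the limit.
\end{proof}

\end{document}
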